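# Bandit processes with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bayes strategy for a bandit process with regression arms solves a dynamic program whose state is a posterior distribution in as many dimensions as there are coefficients. We show that independent covariates remove this curse of dimensionality. Consider a fixed number of possibly dependent arms and a normal-gamma prior with arbitrary covariance and bounded signal-to-noise ratio. A strategy that adds to each predicted reward a bonus computed from the sample sizes comes within $O(N^{6/7})$ of the optimal value over $N$ selections, uniformly in the number of covariates. For any nonincreasing discounting sequence this leads to an efficient polynomial-time approximation scheme. With unrestricted dependence among the covariates, the same approximation problem is NP-hard. For the one-armed process the bonus and the approximate value are explicit. In high dimension the planned sample size jumps at a critical horizon, beyond which the myopic strategy loses an amount of order $N$.

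**Keywords** Approximation scheme · Bandit process · Bayesian regression · Curse of dimensionality · Optimal strategy

## 1 Introduction

In a bandit process with covariates, subjects arrive one at a time and each is assigned to one of several arms after the subject's covariates have been recorded. The response is both a reward and a piece of evidence about the arm. Given a prior distribution, the best compromise between these two roles is the solution of a dynamic program. Berry and Fristedt (1985) and Gittins (1989) describe that solution when there are no covariates.

Woodroofe (1979) introduced a covariate into the one-armed problem and proved that the myopic strategy is asymptotically optimal as the discount factor tends to one. Sarkar (1991) extended the result to exponential families, and Goldenshluger and Zeevi (2009) gave a minimax analysis. These papers concern a single unknown parameter and a long horizon.

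Liang et al. (2013) formulated the problem with a regression arm, an unknown variance and general discounting, and studied an index for the optimal selection. They named multiple regression on independent covariates and dependent regression arms as the next problems, and expected something like an index strategy for the former. They also pointed to the obstacle, which is the dimension of the dynamic program.

Most work on multiple regression avoids the dynamic program by comparing a strategy with an oracle that knows the coefficients; see Chu et al. (2011), Goldenshluger and Zeevi (2013), Russo and Van Roy (2014) and Bastani et al. (2021). With $d$ covariates and $N$ subjects, the worst-case loss against the oracle is about $\sqrt{dN}$. Once $d$ is comparable with $N$, every strategy may lose an amount of order $N$, and such bounds do not identify a good one. In this regime Deshpande and Montanari (2012) obtained guarantees up to constant factors for linear bandits. Closest in spirit to the present paper is Singhvi et al. (2026), on exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. On the computational side, Guha and Munagala (2013) give constant-factor approximations for independent arms without covariates. The general method of Kearns et al. (2002) achieves any accuracy, in time exponential in the effective horizon.

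In this paper we approximate the Bayes strategy itself, with finite-sample bounds that are uniform over the dimension and the prior covariance and that do not require normal covariates. First, we show that after a short pilot sample the posterior distribution in the dynamic program can be replaced by the vector of sample sizes. Second, we derive a polynomial-time approximation scheme for the optimal strategy, which to our knowledge is the first for regression bandits of unbounded dimension. Third, we prove that the problem is NP-hard without a restriction on the covariates. Finally, we solve the reduced one-armed problem explicitly.

The main proof adapts Lindeberg's replacement method (Chatterjee 2006; Korada and Montanari 2011) to adaptively selected observations. Section 2 sets out the model and the strategy, Section 3 states the results, and Section 4 discusses their limits. The longer proofs are in the Appendix.

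## 2 Notations and model formulation

The covariate vectors $X_1,\dots,X_N$ are independent copies of $X\in\mathbb R^d$, whose distribution is known. After a linear change of coordinates we may assume $E(XX^\top)=I$. At stage $n$ we observe $X_n$ and select an arm $A_n\in\{0,1,\dots,K\}$. Arm 0 has known expected reward $B$ and gives no information. It may be omitted from the model with no other change. Arm $a\ge1$ gives the reward

$$Y_n=\beta_a^\top X_n+\sigma\eta_n,$$

where the $\eta_n$ are independent standard normal variables.

Write $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^{Kd}$. Given $\sigma$, the prior distribution of $\beta$ is $N(\beta^{(0)},\sigma^2\Sigma)$, where $\Sigma$ is any nonnegative definite matrix. The arms may therefore be dependent or share coefficients. Either $\sigma$ is known, or $1/\sigma^2$ has a gamma prior with $E\sigma^2<\infty$.

The discount factors satisfy $\rho_1\ge\dots\ge\rho_N>0$. Let $W(\pi)$ be the expected discounted reward of a strategy $\pi$, and put

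$$V=\sup_\pi W(\pi),\qquad R=\sum_{n=1}^N\rho_n,\qquad s^2=B^2+|\beta^{(0)}|^2+E\sigma^2 .$$

Thus $s$ is the scale of one reward. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and assume:

**(A1)** $\operatorname{Var}(X^\top PX)\le\kappa\|P\|_F^2$ for every symmetric matrix $P$.

**(A2)** $\operatorname{tr}\Sigma\le\Lambda$.

Condition (A2) bounds the prior signal-to-noise ratio. Conditions like (A1) are familiar in random matrix theory (Bai and Zhou 2008). Expanding the variance shows that (A1) holds with $\kappa=2\max(2,\mu_4)$ when $X$ consists of independent standardized covariates with fourth moments at most $\mu_4$, with or without an intercept. These covariates may be discrete. It also holds when $X$ satisfies a Poincaré inequality. The model of Liang et al. (2013) is the case $d=K=1$, where (A1) asks only for a finite fourth moment.

Throughout, $C$ and $c$ are positive constants that depend only on $K$, $\kappa$ and $\Lambda$.

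Let $\phi_a(x)\in\mathbb R^{Kd}$ have $x$ in block $a$ and zeros elsewhere. Given $\sigma$ and the history $\mathcal F_n$ before stage $n$, the distribution of $\beta$ is $N(b_n,\sigma^2S_n)$. An observation $y$ with $\phi=\phi_a(x)$ changes $(b,S)$ to

$$(b+vZ,\;S-vv^\top),\qquad v=\frac{S\phi}{\sqrt{1+\phi^\top S\phi}},\qquad Z=\frac{y-b^\top\phi}{\sqrt{1+\phi^\top S\phi}}. \tag{1}$$

The update does not involve $\sigma$, and $|v|^2\le\|S\|$. Given $\sigma$, the history, the covariate and the arm, the innovation $Z$ is $N(0,\sigma^2)$.

The vector of predicted rewards is $\xi(b,x)=(B,b^\top\phi_1(x),\dots,b^\top\phi_K(x))$. For a vector of bonuses $\lambda\in\mathbb R^{K+1}$ define

$$f_\lambda(y)=\max_{0\le a\le K}(y_a+\lambda_a),\qquad \Psi(b,\lambda)=Ef_\lambda(\xi(b,X)).$$

We now define the *sample size strategy* $\pi^\circ$. Let $\ell=\lfloor(R/\rho_1)^{1/7}\rfloor$ and $m=\ell^6$.

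*Schedule.* The first $Km$ stages form a pilot, in which each unknown arm is selected $m$ times in a fixed order. From stage $n_0=Km+1$ onward, blocks of $\ell$ *free* stages alternate with blocks of $K$ stages in which arms $1,\dots,K$ are selected in turn. All stages that are not free are called *forced*. Let $\hat\sigma^2$ be the mean of the squared innovations in the pilot, or $\sigma^2$ if that is known. Let $k_n\in\{0,1,\dots\}^K$ count the selections of the unknown arms in stages $n_0,\dots,n-1$. Then $k_{n+1}=k_n+e_{A_n}$, where $e_0=0$ and $e_1,\dots,e_K$ are the unit vectors.

*A nonadaptive experiment.* Given the pilot and a vector $k$ of sample sizes, draw that many fresh covariates for each arm. Let $S^{[k]}$ be the matrix obtained from $S_{n_0}$ by the corresponding updates (1). Draw $b^{[k]}$ from $N(b_{n_0},\hat\sigma^2(S_{n_0}-S^{[k]}))$, and set

$$\psi(k,\lambda)=E\Psi(b^{[k]},\lambda),$$

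with the pilot held fixed. Here $b^{[k]}$ is the posterior mean that a nonadaptive trial with these sample sizes would produce.

*Bonuses.* Put $U_{N+1}=0$ and work backward to $n_0$. At a stage where arm $a$ is forced, put $U_n(k)=U_{n+1}(k+e_a)$. At a free stage put

$$\lambda_{n,a}(k)=\frac{U_{n+1}(k+e_a)-U_{n+1}(k)}{\rho_n},\qquad U_n(k)=U_{n+1}(k)+\rho_n\psi(k,\lambda_n(k)). \tag{2}$$

At a free stage, $\pi^\circ$ selects an arm that maximizes $\xi_a(b_n,X_n)+\lambda_{n,a}(k_n)$.

In statements about computation, one operation is an arithmetic operation, comparison or square root on real numbers, or a draw from a normal, gamma or covariate distribution.

## 3 Main results

The optimal strategy values an observation according to its covariate and the whole posterior distribution. Our first theorem says that, beyond the pilot, almost nothing is lost by valuing it according to the sample sizes alone.

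**Theorem 1** *Under (A1) and (A2), for every dimension $d$,*

$$V-W(\pi^\circ)\le Cs\,\rho_1^{1/7}R^{6/7}.$$

*In particular the loss is at most $CsN^{6/7}$ when $\rho_n\equiv1$. The bound remains true when $\psi$ is replaced by suitable Monte Carlo averages. The strategy then needs a number of operations polynomial in $d$ and $N$, with degree depending only on $K$.*

The proof works conditionally on $\sigma$, so the same bound holds against strategies that know the variance.

If the first few stages carry much of the total discount, the bound in Theorem 1 is not small compared with $sR$. But that theorem holds for every prior, and so it can be applied to the posterior after a bounded number of stages. Optimizing those stages directly gives any prescribed accuracy.

**Theorem 2** *Under (A1) and (A2), for every $\epsilon\in(0,1)$ there is a randomized strategy $\pi$ with*

$$W(\pi)\ge V-\epsilon sR$$

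*whose selections are computed in $\exp(C\epsilon^{-14})\,p(d,N)$ operations, where the polynomial $p$ depends only on $K$. At the same cost, $V$ can be estimated within $2\epsilon sR$ with probability at least $2/3$.*

The normal prior alone does not make the problem tractable, even with one unknown arm.

**Theorem 3** *There are absolute constants $\epsilon_0,\Lambda_0>0$ such that, without (A1), it is NP-hard to approximate $V$ within $\epsilon_0sR$. This holds with $K=1$, known $\sigma$, $\rho_n\equiv1$, $N=O(d)$ and $\operatorname{tr}\Sigma\le\Lambda_0$.*

For the undiscounted one-armed process, even recursion (2) can be avoided. Write

$$\psi_k(t)=\psi(k,(0,t))=E\max\{B,\;X^\top b^{[k]}+t\}.$$

This is nondecreasing in $k$ by Jensen's inequality. For $k<j$, let $\lambda_k^j$ be the least $t\ge0$ such that

$$\psi_k(t)=\psi_j(0),$$

and put $\lambda_k^j=0$ for $k\ge j$. This is the subsidy that makes a stage with $k$ observations worth as much as a stage with $j$ observations. It plays the role of the learning component of Gittins and Wang (1992), although it depends on $B$. Define

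$$G_N(j)=N\psi_j(0)-\sum_{k<j}\lambda_k^j,\qquad 0\le j\le N,$$

and let the *planned sample size* $j_N$ be the largest maximizer of $G_N$.

**Theorem 4** *Let $K=1$ and $\rho_n\equiv1$, and assume (A1) and (A2). Then*

$$\Big|V-E\max_jG_N(j)\Big|\le CsN^{6/7},$$

*where the expectation is over the pilot. The strategy that follows the schedule, and at free stages selects the unknown arm exactly when*

$$b_n^\top X_n+\lambda^{j_N}_{k_n}\ge B,$$

*is within $CsN^{6/7}$ of optimal. For a given pilot, the bonus $\lambda_k^{j_N}$ is nondecreasing in $N$, nonincreasing in $k$, and zero for $k\ge j_N$.*

As an example, let $X\sim N(0,I_d)$, $\beta\sim N(0,\tau I_d/d)$, $\sigma=1$ and $B>0$. For $u\ge0$ let $q(u)=\tau-z$, where $z$ is the positive root of

$$\frac1z=\frac1\tau+\frac u{1+z}.$$

With $Z$ standard normal, put $H(u,t)=E(\sqrt{q(u)}\,Z-B+t)^+$. For $0<u'\le u$, let $\lambda(u',u)$ be the solution $t$ of $H(u',t)=H(u,0)$.

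**Corollary 1** *In this example, if $d\to\infty$ and $N/d\to T\in(0,\infty)$, then*

$$\frac{V-NB}{d}\longrightarrow g(T)=\max_{0\le u\le T}\Big\{TH(u,0)-\int_0^u\lambda(u',u)\,du'\Big\}. \tag{3}$$

*There is $T_c\in(0,\infty)$ such that $g(T)=0$ for $T\le T_c$ and $g(T)>0$ for $T>T_c$. The maximizers in (3) stay bounded away from zero as $T\downarrow T_c$. The myopic strategy earns exactly $NB$, so for $T>T_c$ it forfeits the whole gain, which is of order $N$.*

*Proof* Unconditionally, $b^{[k]}$ is the posterior mean after $m+k$ nonadaptive observations, and $m/d\to0$. Given their covariates, $|b^{[k]}|^2$ has mean $\tau-\operatorname{tr}S^{[k]}$ and variance at most $2\tau^2/d$. When $k/d\to u$, the law of Marchenko and Pastur (1967) gives $\operatorname{tr}S^{[k]}\to\tau-q(u)$. Hence $|b^{[k]}|\to\sqrt{q(u)}$ in mean, and

$$\sup_t|\psi_k(t)-B-H(k/d,t)|\to0$$

in probability. Monotonicity in $k$ and continuity of $q$ make this uniform in $k\le N$.

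For fixed $\delta>0$, the slope of $H(u',t)$ in $t\ge0$ is bounded below when $u'\ge\delta$. So $\lambda_k^j-\lambda(k/d,j/d)\to0$ in probability, uniformly for $\delta d\le k\le j\le N$. All $\lambda_k^j$ and $|\psi_j(0)|$ are at most $B+2|b_{n_0}|+\sqrt\tau$, as shown in the proof of Theorem 4, and this is bounded in $L^2$. Theorem 4 now gives (3).

We have $q(0)=0$ and $0<q'(0)<\infty$. For small $u$ and $u'\le u/8$, it follows that $q(u')\le q(u)/4$, and hence $H(u',B/2)\le H(u,0)/2$. The integral in (3) is then at least $Bu/16$, whereas $H(u,0)=o(u)$. So the expression in braces is negative for all small $u>0$, uniformly for bounded $T$. Thus $g(T)=0$ for small $T$, and positive maxima are attained away from zero. The function $g$ is continuous, nondecreasing and positive for large $T$, which gives $T_c$. The myopic strategy starts with predicted reward $0<B$ and never observes the unknown arm. □

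The jump at $T_c$ is a dynamic form of the nonconcavity in the value of information found by Radner and Stiglitz (1984).

## 4 Conclusion

Under (A1), the quadratic forms that measure the value of an observation vary little from one subject to another. Selection according to the covariates then has a large effect on immediate rewards and a small effect on what a given number of observations teaches. This is why sample sizes can replace the posterior distribution in the planning problem. In the processes constructed for Theorem 3, different subjects reveal different coefficients, and choosing among them is a combinatorial problem.

Our guarantees are additive, and the number of arms and the bound on the signal-to-noise ratio are fixed. We do not claim that the exponent $6/7$ is best possible, and for small $d$ the usual comparisons with the oracle give better rates. The dependence on $\epsilon$ in Theorem 2 makes it a statement about complexity; the simpler strategies are those of Theorems 1 and 4. It remains open whether polynomial dependence on $1/\epsilon$ is possible, and whether the reduction to sample sizes extends to binary or censored responses.

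## Appendix: Proofs of results

For Theorems 1 and 4 we condition on $\sigma$ and divide all rewards by it. Thus $\sigma=1$ and $s^2=1+B^2+|\beta^{(0)}|^2$. Every bound below holds for every competing strategy, so the unconditional statements follow by restoring the scale and averaging over $\sigma$.

Put $\epsilon=1/\ell$, so that $m=\epsilon^{-6}$. Call a strategy *scheduled* if it makes the forced selections of Section 2. We use repeatedly that

$$E(u^\top X)^4\le(1+\kappa)|u|^4,\qquad |\Psi(b,\lambda)-\Psi(b',\lambda)|\le|b-b'|. \tag{4}$$

Under any strategy, the expected reward at any stage is at most $Cs$ in absolute value.

**Lemma 1** *For every strategy $\pi$ there is a scheduled strategy $\pi'$ with $W(\pi)\le W(\pi')+Cs(\rho_1m+\epsilon R)$.*

*Proof* Run $\pi$ on the free stages and ignore the other data. Each forced block after the pilot follows $\ell$ free stages, so the forced stages have total discount $F\le Km\rho_1+K\epsilon R$. Extend the schedule indefinitely, with $\rho_n=0$ for $n>N$, and let $t(n)\ge n$ be the $n$th free stage. The numbers $\rho_n-\rho_{t(n)}$ are nonnegative and sum to $F$. Postponing the selections of $\pi$ therefore costs at most $CsF$, and so do the forced selections. □

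The next lemma uses the standard approach to lower bounds for sample covariance matrices; compare Koltchinskii and Mendelson (2015).

**Lemma 2** *Let $S$ be obtained from a matrix $\Sigma$ with $\operatorname{tr}\Sigma\le\Lambda$ by $r$ observations on each unknown arm, whose covariates are independent copies of $X$. There is $C_0=C_0(K,\kappa,\Lambda)$ such that $P(\|S\|>C_0/r)\le e^{-cr}$. Moreover $E\|S\|\le C/r$.*

*Proof* Let $\phi^1,\dots,\phi^{Kr}$ be the design vectors. The matrix $S$ has the same range as $\Sigma$. On this range its inverse is the quadratic form

$$u^\top\Sigma^{+}u+\sum_i(u^\top\phi^i)^2,$$

where $\Sigma^+$ is the pseudoinverse. It suffices to bound the sum from below on the set $\mathcal U$ of unit vectors in this range with $u^\top\Sigma^+u\le c_1r$, for a small constant $c_1$.

Let $\chi(t)=\min\{t^2,2(1+\kappa)\}$. Since $\chi(t)\ge t^2-t^4/(2+2\kappa)$, inequality (4) gives $E\sum_i\chi(u^\top\phi^i)\ge r/2$. Let $\Xi$ be the supremum over $\mathcal U$ of this expectation minus $\sum_i\chi(u^\top\phi^i)$. With independent random signs $\omega_i$, symmetrization and contraction (Boucheron et al. 2013) give

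$$E\Xi\le C\,E\sup_{u\in\mathcal U}u^\top\sum_i\omega_i\phi^i\le C\sqrt{c_1r}\;E\Big|\Sigma^{1/2}\sum_i\omega_i\phi^i\Big|\le Cr\sqrt{c_1\Lambda}.$$

Choose $c_1$ so that this is at most $r/8$. As $\chi$ is bounded, the bounded differences inequality gives $P(\Xi>r/4)\le e^{-cr}$. Outside that event, the quadratic form is at least $r\min(c_1,1/4)$ on all unit vectors in the range. The bound on $E\|S\|$ follows because $\|S\|\le\Lambda$. □

**Lemma 3** *For $0<\gamma\le1$ there is a set $\mathcal N_\gamma\subset\mathbb R^{K+1}$ of at most $(2/\gamma^2)^{K+1}$ vectors, each with largest coordinate zero, with the following property. For every $\lambda$ there is $\lambda'\in\mathcal N_\gamma$ such that*

$$\big|f_\lambda(y)-\max_a\lambda_a-f_{\lambda'}(y)\big|\le\gamma(s+|y|^2/s)\quad\text{for all }y.$$

*Proof* Subtract $\max_a\lambda_a$ from every coordinate. Raising the coordinates below $-s/\gamma$ to that level changes $f_\lambda(y)$ by at most $(2|y|-s/\gamma)^+\le\gamma|y|^2/s$. Then round each coordinate up to a multiple of $\gamma s$. □

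We now prepare the replacement argument. For fixed $\lambda$ define

$$\Phi(b)=E\Big[\epsilon\log\sum_a\exp\{(\xi_a(b,X)+\lambda_a)/\epsilon\}\Big].$$

Then $|\Phi(b)-\Psi(b,\lambda)|\le\epsilon\log(K+1)$. By the moment bound in (4), the derivatives of $\Phi$ along any vector $v$ satisfy

$$|\partial_v^j\Phi(b)|\le C\epsilon^{1-j}|v|^j,\qquad j=1,2,3,4. \tag{5}$$

For a vector $l$ of sample sizes, let $h(b,S,l)=E\Phi(b')$, where $(b',S')$ is the posterior obtained from the prior $N(b,S)$ by $l_a$ observations on each arm $a$ with fresh covariates. Given those covariates, $S'$ does not depend on $b$, and $b'\sim N(b,S-S')$. Hence $h(\cdot,S,l)$ is an average of translates of $\Phi$ and also satisfies (5).

**Lemma 4** *Suppose $\operatorname{tr}S\le\Lambda$, $\|S\|\le\delta$, and all coordinates of $l$ are positive. From the state $(b,S)$, observe a fresh covariate $X$ and select an arm $A$ by any rule. Let $(b^+,S^+)$ be the new state, and put*

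$$\Delta=h(b^+,S^+,l-e_A)-h(b,S,l).$$

*Then:*

*(a) $|E\Delta|\le C(\epsilon^{-1}\delta^{3/2}+\epsilon^{-3}\delta^2)$.*

*(b) $|\Delta|\le\omega(1+Z^2)$, where $Z$ is standard normal and independent of $(X,A)$, and $\omega$ is a function of $(X,A)$ with*

$$\omega\le C(\delta^{1/2}+\epsilon^{-1}\delta),\qquad E\omega^2\le C\epsilon^{-2}\delta^2.$$

*Proof* If $A=0$ then $\Delta=0$. Fix $a\ge1$ and put $l'=l-e_a$. Let $(b',S')$ be the posterior after $l'$ fresh observations, generated independently of the present stage. Let $v$ and $v'$ be the vectors in (1) for $\phi=\phi_a(x)$, computed from $S$ and $S'$ respectively. Since $S'\preceq S$, both have squared length at most $\delta$.

A posterior covariance does not depend on the order of the observations. The $l'$ observations therefore take $S-vv^\top$ to $S'-v'v'^\top$. Consequently, for every $u$,

$$h(u,S,l')=E\Phi(u+N(0,\Gamma_1)),\qquad h(u,S-vv^\top,l')=E\Phi(u+N(0,\Gamma_2)),$$

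where the random matrices $\Gamma_1=S-S'$ and $\Gamma_2$ satisfy

$$\Gamma_2+vv^\top=\Gamma_1+v'v'^\top. \tag{6}$$

(a) By (6),

$$g_a(x):=E\,h(b+vZ,S-vv^\top,l')=E\Phi(b'+v'Z).$$

Also $Eg_a(X)=h(b,S,l)$, by the definition of $h$. Thus, whatever the selection rule,

$$|E\Delta|=\Big|\sum_{a\ge1}E\big[1_{\{A=a\}}(g_a(X)-Eg_a(X))\big]\Big|\le\sum_{a\ge1}E|g_a(X)-Eg_a(X)|. \tag{7}$$

Expand $\Phi(b'+v'Z)$ to fourth order. The odd terms have mean zero, so

$$g_a(x)=E\Phi(b')+\frac12E\frac{x^\top Px}{1+x^\top Qx}+O(\epsilon^{-3}\delta^2),$$

where $P$ and $Q$ are the $a$th diagonal blocks of $S'\nabla^2\Phi(b')S'$ and $S'$. Neither depends on $x$. From $\|S'\|_F^2\le\Lambda\delta$ and (5) we get

$$\|P\|_F\le C\epsilon^{-1}\delta^{3/2},\qquad|\operatorname{tr}P|\le C\epsilon^{-1}\delta,\qquad\|Q\|_F\le C\delta^{1/2}.$$

Since $Q$ is nonnegative definite,

$$\Big|\frac{X^\top PX}{1+X^\top QX}-\frac{\operatorname{tr}P}{1+\operatorname{tr}Q}\Big|\le|X^\top PX-\operatorname{tr}P|+|\operatorname{tr}P|\,|X^\top QX-\operatorname{tr}Q|.$$

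By (A1), the right side has mean at most $C\epsilon^{-1}\delta^{3/2}$. So $g_a(X)$ is within $C(\epsilon^{-1}\delta^{3/2}+\epsilon^{-3}\delta^2)$ of a constant in $L^1$, and (7) proves (a).

(b) By (5), adding an independent $N(0,vv^\top)$ or $N(0,v'v'^\top)$ vector changes a mean of $\Phi$ by at most $C\epsilon^{-1}\delta$. With (6) this gives, for every $u$,

$$|h(u,S-vv^\top,l')-h(u,S,l')|+|h(b,S,l)-h(b,S,l')|\le C\epsilon^{-1}\delta .$$

Take $u=b+vZ$ and expand $h(\cdot,S,l')$ about $b$. On $\{A=a\}$ we obtain

$$|\Delta|\le\big(|v^\top p_a|+C\epsilon^{-1}\delta\big)(1+Z^2),\qquad p_a=\nabla_bh(b,S,l').$$

The vector $p_a$ has length at most $C$ and does not depend on $X$. Hence $|v^\top p_a|\le C\delta^{1/2}$, and

$$E(v^\top p_a)^2\le E(\phi_a(X)^\top Sp_a)^2\le|Sp_a|^2\le C\delta^2.$$

This proves (b). □

The next lemma compares any scheduled strategy with the nonadaptive experiment that has the same sample sizes.

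**Lemma 5** *For every scheduled strategy and $n_0\le n\le N$, the variable*

$$D_n=\sup_\lambda|\Psi(b_n,\lambda)-\psi(k_n,\lambda)|$$

*satisfies $ED_n\le Cs\epsilon$.*

*Proof* *Step 1: reductions.* The pilot innovations are independent standard normal variables, so $E|\hat\sigma-1|\le Cm^{-1/2}$. By (4), replacing $\hat\sigma$ by 1 changes $\psi$ by at most $|\hat\sigma-1|\sqrt\Lambda$. We may therefore take $\hat\sigma=1$ in $\psi$. Then $D_n\le|b_n-b_{n_0}|+\sqrt\Lambda$, so $ED_n^2\le4\Lambda$. In particular we may assume that $\epsilon$ is smaller than a suitable constant.

Before stage $j\ge n_0$, every unknown arm has been forced at least

$$r_j=m+\lfloor(j-n_0)/(\ell+K)\rfloor$$

times. Since $m=\epsilon^{-6}$,

$$\sum_{j\ge n_0}r_j^{-3/2}\le C\epsilon^2,\qquad\sum_{j\ge n_0}r_j^{-2}\le C\epsilon^5. \tag{8}$$

Let $\Omega$ be the event that $\|S_j\|\le C_0/r_j$ for all $j\ge n_0$. Additional observations only decrease $S_j$, so Lemma 2 gives $P(\Omega^c)\le\sum_{r\ge m}e^{-cr}\le C\epsilon^2$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C\epsilon$ to $ED_n$. By Lemma 3, restricting $\lambda$ to $\mathcal N_\epsilon$ costs at most $Cs\epsilon$ in expectation.

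*Step 2: fixed target sample sizes.* Let $w=\lceil\epsilon^2r_n\rceil\le2\epsilon^2r_n$. Let $\mathcal K$ be the set of vectors whose $K$ coordinates are positive multiples of $w$ not exceeding $n-n_0+w$. Since $n-n_0\le(\ell+K)r_n$, we have $|\mathcal K|\le(C\epsilon^{-3})^K$.

Fix $k\in\mathcal K$ and $\lambda\in\mathcal N_\epsilon$, and put

$$M_j=h(b_j,S_j,k-k_j).$$

This completes the actual data to the sizes $k$ with nonadaptive observations. Stop the process at the first time $T\ge n_0$ at which $T=n$, or $\|S_T\|>C_0/r_T$, or a coordinate of $k-k_T$ is zero.

For $j<T$, Lemma 4 applies to $\Delta_j=M_{j+1}-M_j$ with $\delta=C_0/r_j$, and gives $\omega\le C\epsilon^3$. Take $t=\pm\epsilon^{-2}$, so that $|t|\omega\le1/4$. The inequality $e^y\le1+y+y^2e^{|y|}$ yields

$$E(e^{t\Delta_j}\mid\mathcal F_j)\le\exp\Big\{C|t|\big(\epsilon^{-1}r_j^{-3/2}+\epsilon^{-3}r_j^{-2}\big)+Ct^2\epsilon^{-2}r_j^{-2}\Big\}.$$

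By (8), $E\exp\{t(M_T-M_{n_0})\}\le e^{C/\epsilon}$. Jensen's inequality now gives

$$E\max_{k\in\mathcal K,\,\lambda\in\mathcal N_\epsilon}|M_T-M_{n_0}|\le\epsilon^2\big\{C/\epsilon+\log(2|\mathcal K||\mathcal N_\epsilon|)\big\}\le C\epsilon. \tag{9}$$

*Step 3: the realized sample sizes.* Work on $\Omega$. Choose $k^*\in\mathcal K$ so that every coordinate of $k^*-k_n$ lies in $\{1,\dots,w\}$. For this target $T=n$.

By (1), at most $Kw$ further observations from a state with matrix $S$ move the posterior mean by at most $(Kw\|S\|)^{1/2}$ in $L^2$. Since $\Phi$ is Lipschitz,

$$|M_n-\Phi(b_n)|\le C(w/r_n)^{1/2}\le C\epsilon.$$

Every coordinate of $k_n$ is at least $r_n-m$. For any fixed $k$ with this property, the mean of $\|S^{[k]}\|$ given the pilot is at most $C/r_n$. This follows from $\|S_{n_0}\|\le C_0/m$ if $r_n\le2m$, and from Lemma 2 applied to $S_{n_0}$ otherwise. The same argument therefore gives

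$$|M_{n_0}-h(b_{n_0},S_{n_0},k_n)|\le C\epsilon.$$

Finally, $\Phi(b_n)$ and $h(b_{n_0},S_{n_0},k_n)$ are within $\epsilon\log(K+1)$ of $\Psi(b_n,\lambda)$ and $\psi(k_n,\lambda)$ respectively. Together with (9), these bounds prove the lemma. □

*Proof (of Theorem 1)* If $Km\ge N$, Lemma 1 suffices. Otherwise consider a scheduled strategy at a free stage. By (2),

$$\begin{aligned}&E\big[\rho_n\xi_{A_n}(b_n,X_n)+U_{n+1}(k_{n+1})-U_n(k_n)\mid\mathcal F_n\big]\\&\qquad\le\rho_n\big\{\Psi(b_n,\lambda_n(k_n))-\psi(k_n,\lambda_n(k_n))\big\},\end{aligned}$$

with equality for $\pi^\circ$. At a forced stage $U_{n+1}(k_{n+1})=U_n(k_n)$.

Sum over $n$, conditionally on the pilot. The expected reward from the free stages is at most $U_{n_0}(0)+\sum_n\rho_nE(D_n\mid\mathcal F_{n_0})$ for every scheduled strategy. For $\pi^\circ$ it is at least $U_{n_0}(0)-\sum_n\rho_nE(D_n\mid\mathcal F_{n_0})$. All scheduled strategies have the same pilot and the same expected reward from the forced stages. Lemmas 1 and 5 therefore give

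$$V-W(\pi^\circ)\le Cs(\rho_1\ell^6+R/\ell)\le Cs\rho_1^{1/7}R^{6/7}.$$

For the computation, draw $J$ independent copies of $\xi(b^{[k]},X)$ for each $k\in\{0,\dots,N\}^K$. Let $\tilde\psi(k,\lambda)$ be the average of $f_\lambda$ over these copies. We have $|f_\lambda(y)|\le|y|$ for $\lambda\in\mathcal N_\gamma$, so Lemma 3 gives

$$E\max_k\sup_\lambda|\tilde\psi(k,\lambda)-\psi(k,\lambda)|\le Cs(N+1)^K\big(\gamma+|\mathcal N_\gamma|J^{-1/2}\big).$$

Take $\gamma=(N+1)^{-K-1}$. With $J$ polynomial in $N$, the right side is at most $Cs/N\le Cs\epsilon$. The preceding argument then applies with $\tilde\psi$ in place of $\psi$. The draws, recursion (2) and the updates (1) take polynomially many operations. □

*Proof (of Theorem 2)* We no longer condition on $\sigma$, and $\epsilon$ is now the prescribed accuracy. For a posterior distribution $z$ of $(\beta,\sigma)$, let

$$\bar s(z)^2=B^2+E(\sigma^2+|\beta|^2\mid z).$$

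This quantity is a martingale under every strategy, and its initial value is at most $Cs^2$.

Let $L=\min\{N,\lceil\epsilon^{-7}\rceil\}$. Consider the problem in which the first $L$ selections are unrestricted and the Monte Carlo version of $\pi^\circ$ is then started from the current posterior. That posterior belongs to the same conjugate family and satisfies (A2). If $L<N$, then $\rho_{L+1}\le\epsilon^7R$. By Theorem 1, the optimal value of this restricted problem is at least $V-C\epsilon sR$.

We solve it by the sparse sampling method of Kearns et al. (2002). We give the estimate because our rewards are unbounded. Let $V_{L+1}(z)$ be the expected reward of the continuation. For $n\le L$ let

$$Q_n(z,x,a)=\rho_n\xi_a(b,x)+E[V_{n+1}(z')\mid z,x,a],\qquad V_n(z)=E\max_aQ_n(z,X,a),$$

where $b$ is the mean of $\beta$ under $z$, and $z'$ is the next posterior. Then $|V_n(z)|\le CR\bar s(z)$.

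Estimate $V_{L+1}(z)$ by the average of $J$ simulated continuations. Recursively, replace each of the two expectations above by an average over $J$ independent draws. This defines $\hat Q_n$ and $\hat V_n$. The simulated rewards, and the exact quantities under the two expectations, have second moments at most $CR^2\bar s(z)^2$. Hence $E|\hat V_n(z)-V_n(z)|\le\delta_nR\bar s(z)$, where

$$\delta_{L+1}=CJ^{-1/2},\qquad\delta_n=(K+1)\delta_{n+1}+CJ^{-1/2}.$$

The same bound holds for $\sum_aE|\hat Q_n(z,x,a)-Q_n(z,x,a)|$.

At each of the first $L$ stages, select an arm that maximizes a freshly computed $\hat Q_n$. The total loss is at most $CsR\sum_n\delta_n$, which is at most $\epsilon sR$ when $J=\lceil\exp(C\epsilon^{-7})\rceil$. Each search uses at most $((K+1)J^2)^{L+1}\le\exp(C\epsilon^{-14})$ simulated continuations, each of polynomial cost. Dividing $\epsilon$ by a constant gives the first assertion.

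The discounted reward of the resulting strategy has second moment at most $Cs^2R^2$. Averaging $C\epsilon^{-2}$ simulations and applying Chebyshev's inequality gives the second assertion. □

*Proof (of Theorem 3)* We use the following result (Berman and Karpinski 1999; see also Alimonti and Kann 2000). There is $\delta_0>0$ such that it is NP-hard to approximate, within $\delta_0\nu$, the size of a maximum cut in a graph with $\nu$ edges and maximum degree three. Our reduction passes through a problem of optimal design; for hardness results on such problems see Nikolov et al. (2019).

*The process.* Take such a graph without isolated vertices, so that it has at most $2\nu$ vertices. Let $\mathsf A$ be its adjacency matrix and $\mathsf D$ its diagonal matrix of degrees. Fix a rational $\alpha\in(0,1/6)$ and then a large perfect cube $L$, depending only on $\alpha$. Put

$$N=L\nu,\quad\zeta=L^{-2/3},\quad\omega=\alpha L\zeta/8,\quad c_v=(1+\alpha)\,\omega\deg v,\quad\Gamma=I+\alpha\mathsf A.$$

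The eigenvalues of $\Gamma$ lie in $[1/2,3/2]$. All implied constants below are absolute.

Let $B=0$ and $\sigma=\alpha$. The covariate is a pair $(t,x)$, and the unknown arm has mean $t+\theta^\top x$ with $\theta\sim N(0,\Gamma)$. There are two equally likely kinds of subject.

- A *vertex subject* has $x=e_v$ and $t=-c_v$, for a uniformly chosen vertex $v$.
- An *edge subject* has $x=\zeta(e_u+e_v)$, for a uniformly chosen edge $uv$, and an independent $t$ uniform on $[-\zeta/\alpha,\zeta/\alpha]$.

In standardized coordinates, $\operatorname{tr}\Sigma=E(x^\top\Gamma x)/\alpha^2$ and $s^2=Et^2+\alpha^2$. Both are bounded in terms of $\alpha$ and $L$.

*Edge subjects.* For $t'$ uniform on $[-1/\alpha,1/\alpha]$,

$$E(t'+y)^+=\frac\alpha4\big\{(y+1/\alpha)^2-((|y|-1/\alpha)^+)^2\big\},$$

and the subtracted square is at most $\alpha^2y^4$. Apply this with $y$ equal to the posterior mean of $\theta_u+\theta_v$, which has mean zero and bounded fourth moment. Let $P_n$ be the posterior covariance of $\theta$ before stage $n$, and put

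$$F(P)=\operatorname{tr}\{(\mathsf D+\mathsf A)(\Gamma-P)\}.$$

The expected total reward from edge subjects is at most

$$\frac{N\zeta}{8\alpha}+\omega\Big\{\frac1N\sum_{n=1}^NEF(P_n)+O(\alpha^2\nu)\Big\}, \tag{10}$$

and it is of this form when they are treated myopically. The function $F$ is nonincreasing, because $\mathsf D+\mathsf A\succeq0$.

For a vertex set $\mathcal I$, let $P_{\mathcal I}$ be the covariance of $\theta$ given its coordinates in $\mathcal I$. The matrix $\Gamma-P_{\mathcal I}$ agrees with $\Gamma$ outside the block $\mathcal I^c\times\mathcal I^c$, and its restriction to that block has norm $O(\alpha^2)$. Twice the number of edges meeting $\mathcal I$ is $\sum_{v\in\mathcal I}\deg v+\operatorname{cut}(\mathcal I)$. Hence

$$F(P_{\mathcal I})=\omega^{-1}\sum_{v\in\mathcal I}c_v+\alpha\operatorname{cut}(\mathcal I)+O(\alpha^2\nu). \tag{11}$$

*Upper bound.* For any strategy, let $\mathcal I$ be the random set of vertices for which some vertex subject receives the unknown arm. Let $\Theta=\alpha^{-2}\sum xx^\top$, summed over all edge subjects. For large $L$ we have $\operatorname{tr}\Theta\le2N\zeta^2/\alpha^2\le\alpha^2\nu$. Replacing the vertex observations by exact ones shows that, on every path,

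$$P_n\succeq P_{\mathcal I}^{1/2}\big(I+P_{\mathcal I}^{1/2}\Theta P_{\mathcal I}^{1/2}\big)^{-1}P_{\mathcal I}^{1/2}\succeq P_{\mathcal I}-P_{\mathcal I}\Theta P_{\mathcal I}.$$

So $F(P_n)\le F(P_{\mathcal I})+O(\alpha^2\nu)$.

Given $\theta$, the first selection at vertex $v$ has mean at most $|\theta_v|-c_v$, and each later one has mean at most $(\theta_v-\omega)^+$. Since $\theta_v\sim N(0,1)$ and $\omega=\alpha L^{1/3}/8$, the vertex subjects contribute at most

$$-E\sum_{v\in\mathcal I}c_v+3\nu\le-E\sum_{v\in\mathcal I}c_v+\omega\alpha^2\nu$$

for large $L$. Their costs thus cancel the first term of (11).

*Lower bound.* Let $\mathcal I$ define a maximum cut. Among vertex subjects, give the unknown arm only to the first subject of each vertex in $\mathcal I$. This has expected cost at most $\sum_{v\in\mathcal I}c_v$. Treat edge subjects myopically.

Let $\mathcal I_n\subset\mathcal I$ be the vertices observed before stage $n$. The noise variance is $\alpha^2$, so $P_n\preceq P_{\mathcal I_n}+O(\alpha^2)I$. Each vertex has mean waiting time at most $4\nu$. For large $L$ it follows that

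$$\frac1N\sum_nE|\mathcal I\setminus\mathcal I_n|\le8\nu/L\le\alpha^2\nu.$$

By (11), the average in (10) is at least $F(P_{\mathcal I})-O(\alpha^2\nu)$.

The two bounds give

$$V=\frac{N\zeta}{8\alpha}+\omega\alpha\Big\{\max_{\mathcal I}\operatorname{cut}(\mathcal I)+O(\alpha\nu)\Big\}.$$

Fix $\alpha$ so that the error in braces is at most $\delta_0\nu/2$, and then fix $L$. For a small enough absolute constant $\epsilon_0$, an approximation of $V$ within $\epsilon_0sN$ determines the maximum cut within $\delta_0\nu$. □

*Proof (of Theorem 4)* We return to the conventions at the start of the Appendix. Let $s_0=|B|+2|b_{n_0}|+\hat\sigma\sqrt\Lambda$, so that $Es_0\le Cs$. We have $\psi_k(t)\ge t-|b_{n_0}|$ and $|\psi_j(0)|\le s_0-|b_{n_0}|$. Hence $0\le\lambda_k^j\le s_0$. There are at most $CN^{6/7}$ forced stages, and Lemma 5 gives $\sum_nED_n\le CsN^{6/7}$.

For a scheduled strategy at a free stage, let $\mu_n$ be the expected reward and $p_n$ the probability of selecting arm 1, both given $\mathcal F_n$.

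For the strategy in the theorem, with $j=j_N$,

$$\mu_n+p_n\lambda^j_{k_n}=\Psi(b_n,(0,\lambda^j_{k_n}))\ge\psi_{k_n}(\lambda^j_{k_n})-D_n\ge\psi_j(0)-D_n.$$

Arm 1 is selected at most once at each value of $k_n$. Summing over the free stages shows that the strategy earns at least $EG_N(j_N)-CsN^{6/7}$.

For an arbitrary scheduled strategy,

$$\mu_n+p_n\lambda^j_{k_n}\le\psi_j(0)+D_n \tag{12}$$

holds simultaneously for all $j\ge k_n$. For $0\le j\le N$, let

$$M^j=\sum_{n\text{ free}}(1_{\{A_n=1\}}-p_n)\lambda^j_{k_n}.$$

Given the pilot, each $M^j$ is a sum of martingale differences bounded by $s_0$. Azuma's inequality and a union bound give $E\max_j|M^j|\le Cs\sqrt{N\log(N+1)}$.

On each path, sum (12) over the free stages with $j=k_{N+1}$. Arm 1 is selected exactly once at each count $k<j$, and at most $CN^{6/7}$ of these selections are forced. Therefore

$$\sum_{n\text{ free}}\mu_n\le G_N(k_{N+1})+\max_j|M^j|+\sum_nD_n+Cs_0N^{6/7}.$$

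Taking expectations and using Lemma 1 gives $V\le E\max_jG_N(j)+CsN^{6/7}$. This proves the first two assertions.

Finally, $G_{N+1}(j)-G_N(j)=\psi_j(0)$ is nondecreasing in $j$, so $j_{N+1}\ge j_N$. By its definition and the monotonicity of $\psi_k$, the number $\lambda_k^j$ is nondecreasing in $j$ and nonincreasing in $k$. □
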